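# A superexponential lower bound for Pınar's Newton method for linear inequality systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Newton algorithm of Pınar (1998) for $n$ linear inequalities in $m$ unknowns can require $(n/m)^{\Omega(m^2)}$ iterations in exact arithmetic, for all large $m$ and all $n\ge 2m$. For $n=2m$ this is $2^{\Omega(n^2)}$, although there are at most $2^n$ active sets. The systems are strictly feasible and keep the generalized Hessian singular. The bound is in terms of the dimensions, not the bit length of the data.

*Keywords:* Linear inequalities; Piecewise-quadratic functions; Newton's method; Lower bounds

## 1. Introduction and background

We study the number of iterations needed to solve

$$A^Ty\le c,\qquad A\in\mathbb R^{m\times n},\tag{1}$$

by minimizing $F(y)=\frac12\|(A^Ty-c)_+\|_2^2$ with the algorithm of Pınar (1998). This algorithm derives from the method of Madsen and Nielsen (1990) for robust regression. It forms a Newton system from the violated and the binding inequalities, which make up the active set. If the system is nonsingular, it performs an exact line search. Otherwise it follows the least norm solution to the nearest breakpoint. Pınar's main theorem asserts finite termination and gives no iteration bound.

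The natural bound to hope for is the number of active sets, which is at most $\sum_{i\le m}\binom ni\le 2^n$. The closely related algorithm of Katzenelson (1965) obeys such a bound for strictly convex functions. Its gradient moves along a fixed segment, so no region is entered twice. Pınar's breakpoint step differs in one respect: an inequality that is about to become satisfied stays in the active set for one more step. We show that this delay rules out every bound that is polynomial in the number of active sets.

Exponential lower bounds are known for many neighboring methods, beginning with Klee and Minty (1972). Closest to the breakpoint step are the long solution paths of Murty (1980) for parametric linear programs, of Gärtner et al. (2012) for support vector machines, and of Mairal and Yu (2012) for the Lasso. De Loera et al. (2020) gave an exponential example for Wolfe's method. Disser and Mosis (2026) treated further insertion rules and the Lawson–Hanson algorithm for nonnegative least squares. Bach et al. (2025) proved an exponential bound for active set methods in convex maximization under every pivot rule. These examples count distinct bases, supports or regions, and so are limited to $2^{O(n)}$ steps. We know of no published example in which Pınar's algorithm exceeds that range.

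Our contributions are

1. a lemma showing that the delayed removal of inequalities can change the linear term of a parametric quadratic program in a controlled way; and
2. for all $m\ge800$ and $n\ge2m$, a strictly feasible system on which the algorithm performs at least $(n/m)^{d(d-2)}$ iterations in exact arithmetic, where $d=\lfloor m/400\rfloor$.

The construction nests about $m/400$ oscillators. A product construction would give each its own variables and yield only a single exponential. Here all of them use one large block of variables in turn. That block is a hyperbolic version of the folding construction of Ben-Tal and Nemirovski (2001); see also Kaibel and Pashkovich (2011) and the extended formulation of Bach et al. (2025). As in Allamigeon et al. (2018), the coefficients span at least a doubly exponential range, and we make no claim in terms of bit length. The examples use only the singular case of the algorithm. They do not apply to the methods of Han (1980) and Bramley and Winnicka (1996), which always perform a line search.

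Section 2 describes the breakpoint step and proves the lemma just mentioned. Section 3 gives the construction, and Section 4 counts the iterations. The finite termination theorem is not used.

## 2. Basic properties of the breakpoint step

Let $I(y)$ be the set of indices whose residual $(A^Ty-c)_i$ is nonnegative. Let $Q_I$ be half the sum of the squared residuals in $I$, and let $\mathscr C_I$ be the closure of $\{y: I(y)=I\}$. Suppose that $I=I(y)$ and $Q_I''$ is singular. The algorithm computes the least norm solution $\hat h$ of $Q_I''h=-F'(y)$. If $y+\hat h\in\mathscr C_I$, it moves there and stops. Otherwise it moves to $y+\alpha_1\hat h$, where $\alpha_1$ is the least $\alpha>0$ at which a residual that varies along the ray is zero.

In either case, *a residual that is nonzero at the start of a step does not vanish before the end of that step.* A residual that is zero at the start belongs to $I$ and may become negative. We call this an overshoot.

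We describe the effect of overshoots by means of a parametric program

$$P(\tau,G):\qquad \min_y\ f(y,\tau)-G^Ty\quad\text{s.t.}\quad r_j(y,\tau)\le0,\quad j=1,\dots,N.$$

Here $y\in\mathbb R^q$, the function $f$ is a convex quadratic in $(y,\tau)$, and $r_j$ is affine with $y$-gradient $a_j$. A KKT pair $(y,x)$ consists of a solution and a multiplier vector, so that $\nabla_yf+\sum x_ja_j=G$. By convexity, every solution forms a KKT pair with every multiplier vector.

A KKT pair is *nondegenerate* if the active gradients are independent, their multipliers are positive, and the Hessian is positive definite on their null space. The pair is then unique, and it is affine in $\tau$ nearby. Adding $\sum\delta_ja_j$ to $G$, with $\delta\ge0$ supported on the active constraints, leaves this local solution unchanged and adds $\delta$ to $x$.

Some disjoint sets of constraints are designated as *groups*. Each group has an affine *phase* $\sigma(y,\tau)$ and a *gain* $\lambda>0$. It is *critical* at $(\tau,G)$ if some KKT pair has $\sigma=0$ and $x_j>0$ for a member $j$.

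In a *regular run*, the time $\tau$ increases through a compact interval, and $G$ is constant except at critical times. We require these times to be interior and finite in number. At each of them, exactly one group $\Gamma$ must be critical, the KKT pair must be nondegenerate, and $d\sigma/d\tau\ne0$ along the solution. If $d\sigma/d\tau<0$, nothing happens. If $d\sigma/d\tau>0$, we perform one *shift*

$$G\leftarrow G+\lambda\sum_{j\in\Gamma}x_ja_j.\tag{2}$$

**Lemma 2.1.** *Suppose that $f=f_0(y)-\tau g^Ty$ up to a function of $\tau$. Suppose that the constraints do not depend on $\tau$, define a bounded set, and have a strictly feasible point. If the run on $[0,\bar\tau]$ from $G=0$ is regular and has $S$ shifts, then there is a strictly feasible system (1) with*

$$m=\operatorname{rank}A=q+2,\qquad n=5N+2q+1,$$

*and a starting point from which the algorithm performs at least $S$ iterations. The generalized Hessian is singular at every iterate.*

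**Proof.** Give each constraint outside the groups the phase $1$ and the gain $1$. Let $\kappa$ be large and put $\theta=\kappa^{-4}$. All asymptotic notation in this proof refers to $\kappa\to\infty$. For a constraint $j$ with phase $\sigma$ and gain $\lambda$, put $\gamma_j=\lambda/(1+\lambda)$ and

$$X_j^\pm=\kappa r_j\pm\kappa^{1/3}(\sigma-j\kappa^{-1/6}),$$

$$D_j^1=X_j^-+\gamma_jX_j^++\theta,\qquad D_j^2=X_j^--\theta X_j^++\theta^2,\qquad D_j^3=X_j^++\theta.$$

The $X_j^\pm$ are two slightly tilted copies of the constraint. The $D_j^\nu$ serve only to create breakpoints. Choose affine functions $l_1,\dots,l_q$ such that $\sum l_\nu^2$ equals $f_0+\|y\|^2/(2\kappa)-\kappa g^Ty$ up to a constant. The system, in the unknowns $(y,w,w')$, is

$$\kappa^{-1/2}X_j^\pm\le0,\qquad \kappa^{-5/2}D_j^\nu\le0,\qquad w\pm l_\nu(y)\le0,\qquad w'\le1.$$

It has full rank. If $\hat y$ is strictly feasible for $P$, then $(\hat y,w,0)$ is strictly feasible for large $\kappa$ and sufficiently negative $w$.

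Define

$$\Phi=f_0+\frac{\|y\|^2}{2\kappa}+\frac1{2\kappa}\sum (X_j^\pm)_+^2+\frac1{2\kappa^5}\sum(D_j^\nu)_+^2,$$

and let $y^0$ minimize $\Phi$. Since $\Phi(\hat y)=O(1)$ and $\Phi\ge\|y\|^2/(2\kappa)-O(1+\|y\|)$, we have $\|y^0\|=O(\kappa)$. Hence $\|y\|=O(\kappa^2)$ on the sublevel set of $\Phi-\kappa g^Ty$ determined by $y^0$. On this set $\theta X_j^\pm=o(1)$, and the $D_j^\nu$ contribute $o(1)$ to the gradient and Hessian of every quadratic piece $\Phi_I$.

Start at $(y^0,w^0,0)$, where $w^0$ exceeds $2\max|l_\nu|$ on this sublevel set. The least norm direction never changes $w'$, so the Hessian is always singular. While the residuals $w\pm l_\nu$ are positive,

$$F=\Phi(y)-\kappa g^Ty+qw^2+\text{const}.$$

A step of length $\alpha$ then multiplies $w$ by $1-\alpha$. One of $w\pm l_1$ vanishes by $\alpha=1$, so $\alpha\le1$. Also $\Phi\le\Phi_I$ along the step, so $y$ stays in the sublevel set.

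Parametrize the path by $\tau=\kappa(1-w/w^0)$. For $\tau\le\bar\tau\le\kappa/2$, the residuals $w\pm l_\nu$ stay positive and the algorithm has not stopped. Let $y^i$ be the iterate at time $\tau_i$, and put $E_i=\nabla\Phi(y^i)-\tau_ig$. Then $E_0=0$, and on the step from $y^i$ the Newton equation gives

$$\nabla\Phi_I(y)=\tau g+\frac{\kappa-\tau}{\kappa-\tau_i}E_i.\tag{3}$$

Assume that for a sequence $\kappa\to\infty$ fewer than $S$ iterations are completed by time $\bar\tau$. The number of steps is then bounded, so we may argue by induction on the steps and pass to subsequences. We show that $E_i$ follows the vector $G$ of the run, and that every shift time is a limit of times $\tau_i$. This will be a contradiction.

**Step 1. Overshoots.** On a step with active set $I$, let $\xi_j^\pm=X_j^\pm$ if that copy is in $I$, and let $\xi_j^\pm=0$ otherwise. Thus $X_j^\pm\le\xi_j^\pm$. Put $x_j=\xi_j^-+\xi_j^+$.

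If $X_j^+=0$ at the start of the step, then $D_j^3$ is positive there and stays nonnegative. If $X_j^-=0$ at the start, the same holds for $D_j^1$ when $X_j^+\ge0$ there, and for $D_j^2$ when $X_j^+<0$ there. Therefore

$$\xi_j^+\ge-o(1),\qquad -\xi_j^-\le\gamma_j\xi_j^++o(1),\qquad |\xi_j^-|+|\xi_j^+|\le Cx_j+o(1),\tag{4}$$

where the last inequality follows from the first two because $\gamma_j<1$.

**Step 2. Limits.** Consider points of the path with $\tau\to\tau^*$, on steps with $E_i\to G$. Multiply (3) by $y-\hat y$. We have $\xi_j^\pm X_j^\pm(y)\ge0$ and $X_j^\pm(\hat y)/\kappa\to r_j(\hat y)<0$. Convexity of $f_0$ and (4) then give $\sum|\xi_j^\pm|=O(1+\|y\|)$.

Since $2\kappa r_j=X_j^-+X_j^+\le x_j$, it follows that $r_j(y)\le O(1+\|y\|)/\kappa$. The feasible set has no recession direction, so $y$ is bounded, and hence so is $\xi$. If $x_j$ has a positive limit, one of the $X_j^\pm$ is bounded, and $r_j(y)\to0$. By (3), every limit of $(y,x)$ is a KKT pair of $P(\tau^*,G)$.

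**Step 3. Noncritical times.** At the end of a step, the inequalities that overshot are removed. With $\xi$ evaluated there,

$$E_{i+1}=E_i+\sum_j(-\xi_j^-)_+\,a_j+o(1).\tag{5}$$

Suppose that $-\xi_j^-$ has a positive limit. By (4), so do $\xi_j^+$ and $x_j$. Then

$$Z_j:=X_j^+-X_j^-=2\kappa^{1/3}(\sigma-j\kappa^{-1/6})$$

is bounded, so $\sigma\to0$, and $j$ belongs to a group that is critical in the limit. Thus $E_i$ changes by $o(1)$ outside fixed neighborhoods of the critical times.

**Step 4. Critical times.** Let $\Gamma$ be critical at $\tau^*$. Let $\mathcal A$ be the set of active constraints there, and let $(\bar y(\tau),\bar x(\tau))$ be the local KKT pair for the current $G$. Take a small interval $\Delta$ around $\tau^*$ on which this pair is nondegenerate and the phases of the constraints in $\mathcal A\setminus\Gamma$ are nonzero.

By Steps 2 and 3, on $\Delta$ we have $E_i=G+\sum_{j\in\mathcal A\cap\Gamma}\delta_ja_j+o(1)$, where the accumulated overshoots $\delta_j\ge0$ are bounded. Moreover,

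$$y=\bar y(\tau)+o(1),\qquad x=\bar x(\tau)+\delta+o(1)$$

uniformly. For $j\notin\mathcal A$, all five residuals of $j$ are negative. For $j\in\mathcal A$, the number $n_j$ of copies in $I$ is $1$ or $2$. Differentiating (3) and the definition of $x_j$ gives

$$(f_0''+o(1))\dot y+\sum_{j\in\mathcal A}\dot x_j(a_j+o(1))=g+o(1),\qquad (a_j+o(1))^T\dot y=\frac{\dot x_j}{\kappa n_j}.$$

When $n_j=2$, the two tilts contribute $2\kappa^{-1/3}\nabla\sigma\nabla\sigma^T$ to the first $o(1)$. This linear system tends to a nonsingular KKT system. Hence $\dot y\to\bar y'$ and $\dot x$ is bounded. For $j\in\mathcal A\cap\Gamma$, the derivative $\dot Z_j$ has the sign of $d\sigma/d\tau$, and $|\dot Z_j|\to\infty$.

For $j\in\mathcal A$, the larger of the $X_j^\pm$ lies between two positive constants. So the five residuals of $j$ can vanish only while $|Z_j|$ is below some constant. For $j\notin\Gamma$ this never occurs on $\Delta$. For $j\in\Gamma$ it occurs on an interval shrinking to $\tau^*$. These intervals are disjoint, since $Z_j-Z_{j'}=2(j'-j)\kappa^{1/6}$. We may therefore treat one $j$ at a time. According as $I$ contains only the minus copy, both copies, or only the plus copy,

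$$(X_j^-,X_j^+)=(x_j,\ x_j+Z_j),\qquad \tfrac12(x_j-Z_j,\ x_j+Z_j),\qquad (x_j-Z_j,\ x_j).$$

If $d\sigma/d\tau<0$, then $X_j^-$ is always positive or increasing, and it does not overshoot.

If $d\sigma/d\tau>0$, then $X_j^+$ first rises to zero and enters $I$. Next $X_j^-$ falls to zero, which produces an iterate. On the following step both copies are in $I$. The residuals $X_j^+$ and $D_j^3$ are positive and increasing, $D_j^2$ is negative and decreasing, and $D_j^1$ is positive and decreasing. The step therefore ends at $D_j^1=0$, where

$$-X_j^-=\frac{\gamma_jx_j+\theta}{1-\gamma_j}=\lambda\bar x_j(\tau^*)+o(1).$$

The minus copy is removed and continues to decrease. By (5), the total change of $E_i$ on $\Delta$ is the shift (2), up to $o(1)$. We have also found iterates whose times tend to $\tau^*$, as required. $\square$

## 3. The construction

Fix integers $K\ge2$, $d\ge2$ and $L\ge1$, and put

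$$\rho=10^5,\qquad J=\lfloor (K^d-1)/2\rfloor,\qquad t^*=5\rho^{2J}<\rho^{K^d}.$$

The program consists of one *block* and $L$ *levels*. During one pass, a level releases the block $J$ times. Each time, the next level makes a complete pass, using the same block on a much smaller scale. This gives $J^L$ shifts with $O(d+L)$ variables.

**The block.** Its variables are $(u_i,v_i)$, $0\le i\le d$. Put $\rho_i=\rho^{K^{i-1}}$ and $\psi_{i,j}(u,v)=\rho_i^{-j/2}u+\rho_i^{j/2}v$. The constraints are

$$\psi_{i,\,j\bmod2}(u_{i-1},v_{i-1})\le\psi_{i,j}(u_i,v_i),\qquad 1\le i\le d,\quad 0\le j\le K.\tag{6}$$

They hold strictly if $u_i=v_i>0$ increases strictly with $i$. We write $(u,v)=(u_0,v_0)$ and $z=u/v$.

For $\varepsilon>0$ and $1\le t\le t^*$, define the *folded point* as follows. Start with $(u_d,v_d)=(\varepsilon t,\varepsilon)$. If $u_i/v_i\in[\rho_i^j,\rho_i^{j+1}]$ with $0\le j<K$, set

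$$(u_{i-1},v_{i-1})=\begin{cases}(\rho_i^{-j/2}u_i,\ \rho_i^{j/2}v_i),&j\text{ even},\\ (\rho_i^{(j+1)/2}v_i,\ \rho_i^{-(j+1)/2}u_i),&j\text{ odd}.\end{cases}$$

Each stage preserves the product and reflects the logarithm of the ratio into $[0,\log\rho_i]$. All entries therefore lie in $[\varepsilon,\varepsilon t]$, and for integer $k$,

$$(u,v)=\begin{cases}(\varepsilon t\rho^{-k},\ \varepsilon\rho^k),&\rho^{2k}\le t\le\rho^{2k+1},\\ (\varepsilon\rho^k,\ \varepsilon t\rho^{-k}),&\rho^{2k-1}\le t\le\rho^{2k}.\end{cases}\tag{7}$$

**Lemma 3.1.** *Let $0<\mu_1<\mu_2<\rho\mu_1$. The folded point is the unique maximizer of $\mu_1u+\mu_2v$ subject to (6), $u_d\le\varepsilon t$ and $v_d\le\varepsilon$. If $t$ is not an integer power of $\rho$, it is a vertex with a nondegenerate KKT pair.*

**Proof.** The difference $\psi_{i,j+1}-\psi_{i,j-1}$ has the sign of $\rho_i^j-u_i/v_i$. On the range $[\rho_i^j,\rho_i^{j+1}]$, the smallest right-hand sides of the two parities are thus $\psi_{i,j}$ and $\psi_{i,j+1}$. The folded point makes these two constraints tight. Further ties occur only at the ends of the range, in which case $t$ is an integer power of $\rho$.

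Stationarity in $(u_0,v_0)$ expresses $\mu$ as a combination of the gradients of $\psi_{1,0}$ and $\psi_{1,1}$. Both coefficients are positive, and they are the sums of the even and of the odd multipliers. The resulting combination of the $\psi_{1,j}$ has coefficient ratio strictly between $1$ and $\rho_1^K=\rho_2$. We can therefore repeat the argument at each stage, ending with positive multipliers for both upper bounds. This constructs multipliers for the folded point, and the constraints with positive multipliers determine it. $\square$

**The levels.** Level $\ell$ has scales $\varepsilon=(100t^*)^{-\ell}$ and $\beta=\varepsilon/100$, and weights $\omega,B>0$. We omit the index $\ell$ where possible. Its variables are $p_1,p_2,p_3,s$, the *controls* $e_1,\dots,e_4$, and $b_1,\dots,b_4$. A prime refers to level $\ell-1$. For $\ell=1$ we take $p_1'=0$, $\omega'=\beta'=1$ and $s'=s_0$, an additional variable.

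For $(i_\nu,j_\nu)=(1,8),(2,8),(2,7),(3,6)$ we impose

$$b_\nu\le s'-i_\nu,\quad b_\nu\le1,\quad b_\nu\le j_\nu-s',\qquad e_\nu\ge0,\quad e_\nu\ge b_\nu-p_1'/\beta'.\tag{8}$$

Put $t=1+(t^*-1)e_2$ and $T=1+(t^*-1)e_3$. The remaining constraints are $0\le s\le9$,

$$u_d\le\varepsilon t+1-e_1,\qquad v_d\le\varepsilon+1-e_1,\tag{9}$$

and

$$\begin{aligned}
&\text{(C1)}\ \ p_1\ge0,&&\text{(C4)}\ \ p_1+p_2\le u+2v,\\
&\text{(C2)}\ \ p_2+\beta s\ge0,&&\text{(C5)}\ \ 2p_1+p_2\le u/2+12v+p_3,\\
&\text{(C3)}\ \ p_3\ge0,&&\text{(C6)}\ \ p_3\le v,\\
&&&\text{(C7)}\ \ \chi p_1+p_2\ge\eta-1+e_4.
\end{aligned}$$

Here $\eta=\chi(7\varepsilon\rho^J-\varepsilon)+\varepsilon$, and $\chi\in(0,1)$ is fixed below. Constraint (C7) is slack when $e_4=0$. The level contributes the cost

$$\omega\Big[\tfrac12(T-p_1+p_2)^2+2(p_1+p_2)+p_3+\beta\big(5s+\tfrac{s^2}{18}\big)\Big]+B\sum_\nu(e_\nu-2b_\nu).$$

All variables are also confined to the box $[-10,10]$. There are three kinds of groups.

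| Members | Phase | Gain |
|---|---|---|
| The *common group*: (6), together with (9) and (C4)–(C6) of all levels | $u-4v$ | $100$ |
| (C1) of one level | $p_2-26p_3+\varepsilon$ | $100$ |
| (C7) of one level | $s'-9/2$ | $\lambda_\ell$, fixed below |

**One level in isolation.** Let $s'=\tau\in[0,9]$, and prescribe $e_\nu=(\min\{\tau-i_\nu,1,j_\nu-\tau\})_+$. Then:

- on $[1,2]$, $e_1$ rises to $1$;
- on $[2,3]$, called the *sweep*, $t=T$ rises from $1$ to $t^*$;
- on $[3,6]$, $e_4$ rises to $1$, stays there on $[4,5]$, and returns to $0$;
- on $[6,7]$, $T$ returns to $1$;
- on $[7,8]$, $t$ returns to $1$ and $e_1$ to $0$.

Take $(u,v)$ from (7), so that $z=5$ on $[3,7]$. Let $W$ be any convex function with slopes in $[-\beta/2,\beta/2]$. The *reduced problem* is to minimize

$$\tfrac12(T-p_1+p_2)^2-\delta_1(p_1+p_2)+\delta_2p_1+p_3+\beta\big(5s+\tfrac{s^2}{18}\big)+W(s)$$

subject to (C1)–(C7) and $0\le s\le9$. The numbers $\delta_1,\delta_2$ represent the component $\omega(\delta_1+2-\delta_2,\ \delta_1+2)$ of $G$ on $(p_1,p_2)$. Initially $(\delta_1,\delta_2)=(-2,0)$.

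Put $\tilde T=T-p_1+p_2$. At feasible points, $|\tilde T-T|\le3\varepsilon t^*+18\beta<0.1$. With multipliers $x_1,\dots,x_7$ for (C1)–(C7), stationarity reads

$$\begin{aligned}
\varphi_1&:=\tilde T+\delta_1-\delta_2=x_4+2x_5-x_1-\chi x_7,\\
\varphi_2&:=\delta_1-\tilde T=x_4+x_5-x_2-x_7,\\
1&=x_3+x_5-x_6.
\end{aligned}\tag{10}$$

Moreover, $s=0$ if $x_2<4.5$, and $s=9$ if $x_2>6.5$, in each case with a positive multiplier for the bound. Substitution verifies the following three nondegenerate optimal vertices. Multipliers $x_j$ that are not listed are zero.

**Case (a).** If $z\le5$, $e_4=0$, $\varphi_1>0$ and $\varphi_1-\varphi_2>6.5$:

$$p=(u+2v+9\beta,\,-9\beta,\,0),\quad s=9,\qquad x_2=\varphi_1-\varphi_2,\quad x_3=1,\quad x_4=\varphi_1.$$

**Case (b).** If $z>22$, $e_4=0$, $\varphi_2>1$ and $2\varphi_2>\varphi_1$:

$$p=(0,\,u/2+13v,\,v),\quad s=0,\qquad x_1=2\varphi_2-\varphi_1,\quad x_5=\varphi_2,\quad x_6=\varphi_2-1.$$

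**Case (c).** If $e_4=1$ and $\varphi_1>\max\{\varphi_2,0\}$:

$$p=(7v-\varepsilon,\,\varepsilon,\,0),\quad s=0,\qquad x_3=1,\quad x_7=\frac{\varphi_1-\varphi_2}{1-\chi},\quad x_4=\varphi_1+\chi x_7.$$

We now prescribe changes of $\delta_1$ and $\delta_2$. Section 4 will show that they are exactly the shifts. For $k=0,\dots,J$ put $R=\rho^{2k}$. When the sweep approaches $t=4R$, we will have

$$(\delta_1,\delta_2)=(-2,0)\ \text{ if }k=0,\qquad 0<\delta_1,\delta_2<R/\rho\ \text{ if }k\ge1.\tag{11}$$

At $t=4R$, Case (a) holds with $1.9R\le\varphi_1\le4.2R$. Add $100x_4$ to $\delta_1$, so that

$$188R\le\delta_1\le421R.\tag{12}$$

If $k<J$, let $t_k=26R-2\rho^k\in[24R,26R]$. At $t=t_k$, Case (b) holds with $x_1=\delta_1+\delta_2-3\tilde T\in[\delta_1/2,\delta_1]$. Add $100x_1$ to $\delta_2$, so that

$$50\delta_1\le\delta_2\le101\delta_1<\rho R.\tag{13}$$

This proves (11) for $k+1$. The part of the sweep with $\delta_1+4<t<\delta_1+7$ is called a *window*. It lies between $t_k$ and $\rho R$, and there are $J$ windows in all.

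After the last change of $\delta_1$ we have $\delta_1>\delta_2>0$. These values do not depend on $\chi$, $W$ or the weights. Use them to define $\chi=1-\delta_2/(\delta_1+2)$. At $\tau=9/2$, Case (c) holds, and we define $\lambda_\ell=(\delta_1+2)/x_7$. A shift of (C7) then adds $-\omega(\delta_1+2)(\chi,1)$ to the component of $G$ on $(p_1,p_2)$. Accordingly, we reset $(\delta_1,\delta_2)$ to $(-2,0)$ at this time.

**Lemma 3.2.** *Along this schedule the reduced problem has the following properties.*

1. *For $\tau\notin(2,7)$, the solution is the nondegenerate vertex $p=0$, $s=0$.*
2. *For $\tau\in(2,7)$, we have $z=4$ only at $t=4\rho^{2k}$, $0\le k\le J$, and at $t=\rho^{2k}/4$, $1\le k\le J$. Case (a) holds at these times.*
3. *Outside the windows, every solution has $p_1\ge\beta$ or $s\in\{0,9\}$.*
4. *The multipliers are bounded independently of $W$.*

**Proof.** In part 1 we have $T=1$ and $(\delta_1,\delta_2)=(-2,0)$, and we take $(x_1,x_2,x_3)=(1,3,1)$. Part 2 follows from (7) and (11).

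For part 3, suppose that $p_1<\beta$ and $0<s<9$. Then $4.5\le x_2\le6.5$ and $p_2=-\beta s$. So (C4) and (C5) are slack, and $\varphi_1\le0$. On $[3,6]$ we have $\varphi_1>0$, hence $e_4=0$ and $x_7=0$. Now (10) gives

$$\tilde T-\delta_1=x_2,\qquad \delta_2-2\delta_1=x_2-\varphi_1\ge4.5.$$

The inequality holds only between some $t_k$ and the next change of $\delta_1$. The first equation then places $t$ in a window.

Part 4 holds because the problems are strictly feasible, their data range over a compact set, and the slopes of $W$ are bounded. For $e_4>0$, strictly feasible points lie near $p=(7v-2\varepsilon,2\varepsilon,0)$. For $e_4=0$, they lie near $p=0$. $\square$

**The weights.** The *load* that a level places on the block is

$$\mu=\omega\,[\,x_4(1,2)+x_5(\tfrac12,12)+x_6(0,1)\,].$$

Since $v>0$, we have $x_3x_6=0$, and (10) gives $x_6\le x_5$. Thus $\mu=0$ or $2\le\mu_2/\mu_1\le26$. In the latter case Lemma 3.1 supplies multipliers for (6) and (9), bounded by a constant times $\|\mu\|$.

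By Lemma 3.2(4), there is a constant $C_\ell$, independent of the weights, with two properties. First, the quadratic cost, (9) and (C7) contribute at most $C_\ell\omega_\ell$ in absolute value to the stationarity equation of a control. Second, shifts at the scheduled times of one pass change the component of $G$ on a control by at most $C_\ell\omega_\ell$ in total. Put $B_\ell=4J^LC_\ell\omega_\ell$, and choose $\omega_1,\dots,\omega_L$ successively so small that

$$16B_\ell\le\omega_{\ell-1}\beta_{\ell-1}.\tag{14}$$

This choice has two consequences.

**(W1)** Suppose that each $b_\nu$ equals its least upper bound in (8), and each $e_\nu$ its greatest lower bound. During the first $J^L$ passes, stationarity in $e_\nu$ holds with multipliers of total size in $[B/2,3B/2]$ on its tight lower bounds. Stationarity in $b_\nu$ then holds with multipliers of total size at least $B/2$ on its tight upper bounds.

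**(W2)** Whenever the box is slack, the multipliers of the four constraints containing $b_\nu$ sum to $2B$. By (14), the constraints (8) therefore contribute at most $\omega'\beta'/2$ in absolute value to the equation of $s'$. They contribute at most $\omega'/2$ to the equation of $p_1'$, with the same sign as the constraint $p_1'\ge0$.

## 4. Iteration analysis

Let $P_\ell$ consist of the block, the levels $\ell,\dots,L$ and the box, with $s'=\tau\in[0,9]$ and $p_1'=0$ in level $\ell$. Let $P_{L+1}$ consist of the block and the box, with zero cost.

**Lemma 4.1.** *Let $1\le\ell\le L+1$. Run $P_\ell$ at most $J^{\ell-1}$ times in succession, starting from $G=0$ and carrying $G$ from each run to the next. Every run is regular and ends with $G$ supported on the controls. At all times there is a solution strictly inside the box whose block entries lie in $(0,\varepsilon_\ell t^*]$, where $\varepsilon_\ell=(100t^*)^{-\ell}$. If $\ell\le L$, every run has at least $J^{L+1-\ell}$ shifts.*

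**Proof.** We use downward induction. In $P_{L+1}$, a small strictly feasible point with positive entries is optimal. All multipliers vanish, and no time is critical.

Let $\ell\le L$. We show that level $\ell$ follows its schedule and that each window contains one run of $P_{\ell+1}$. Multipliers of (C1)–(C7) are expressed in units of $\omega_\ell$.

**Case 1. Times outside the windows.** We maintain that $G$ vanishes on the block and, in the later levels, is supported on the controls. Define a *reference solution* as follows.

- The controls of level $\ell$ follow the schedule, and the block is at the folded point.
- The variables $(p,s)$ of level $\ell$ solve the reduced problem with
$$W(s)=-\frac{2B_{\ell+1}}{\omega_\ell}\sum_\nu\min\{s-i_\nu,\,1,\,j_\nu-s\},$$
or with $W=0$ if $\ell=L$. This function is admissible by (14).
- In the later levels, $p=0$, $s=0$ and $e=0$.
- Every $b_\nu$ equals its least upper bound.

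This point is feasible by Lemma 3.2(3), and it is strictly inside the box. In the later levels, (9) and (C4)–(C7) are slack.

The reduced problem supplies multipliers for level $\ell$. Its load is zero unless $2<\tau<7$, where $e_1=1$, so Lemma 3.1 supplies multipliers for the block. Lemma 3.2(1) supplies them for $(p,s)$ in the later levels, and (W1) supplies them for (8). In the later levels we put the whole multiplier of $e_\nu$ on the bound $e_\nu\ge0$. The constraints (8) of level $\ell+1$ then produce exactly the subgradients of $\omega_\ell W$. Hence the reference point is optimal.

The positive multipliers show that every solution has the same controls, and has $p=0$ in the later levels. The (C1) groups of those levels thus have positive phase, and their (C7) constraints are slack. The (C7) group of level $\ell$ is critical exactly at $\tau=9/2$. Two groups remain.

*The common group.* Every multiplier vector is complementary to the reference solution. Its load therefore comes from level $\ell$ alone and satisfies $x_6\le x_5$. If the load is zero, stationarity in $(u_0,v_0),\dots,(u_d,v_d)$ shows in turn that all multipliers of the group vanish. Otherwise $2<\tau<7$, and by Lemma 3.1 every solution has the block at the folded point. So the group is critical exactly at the times listed in Lemma 3.2(2). By (7), its phase increases at $t=4\rho^{2k}$ and decreases at $t=\rho^{2k}/4$.

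*The group (C1) of level $\ell$.* Take a KKT pair with $x_1>0$ and zero phase. By (W2), equations (10) hold with $x_1$ increased by a nonnegative amount. We have $p_1=0$ and $26p_3=p_2+\varepsilon>0$, so $x_3=0$ and $x_5\ge1$. The block is therefore folded, and

$$p_2=u/2+12v+p_3,\qquad 25p_3=u/2+12v+\varepsilon.$$

Constraints (C4) and (C6) give $20v\le u\le26v-2\varepsilon$. We are thus in the sweep, with $x_2=x_7=0$. Then $\varphi_2>0$, so $t<\delta_1+0.1$. By (7) and (12), $20\rho^{2k}\le t\le t_k$ for some $k<J$.

If $t<t_k$, then (10) and (11) give $x_5\ge\varphi_1-\varphi_2=2\tilde T-\delta_2>1$. Hence $x_6>0$ and $p_3=v$. This forces $u=26v-2\varepsilon$, that is, $t=t_k$, a contradiction. So the group is critical only at the times $t_k$. There Case (b) holds, and the phase $u/2-13v+\varepsilon$ increases through zero.

At each critical time just found, $\tau$ is not an integer, $t$ is not an integer power of $\rho$, and $s\in\{0,9\}$ in every level. Each $b_\nu$ and each $e_\nu$ has exactly one tight bound. Order the variables as follows: $b$ and $e$ of level $\ell$, the block, $(p,s)$ of level $\ell$, and then the later levels. The active gradients form a nonsingular block triangular matrix, and their multipliers are positive. The KKT pair is therefore nondegenerate.

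Apart from the box, the common group contains every constraint that involves the block. By stationarity, its shift has zero component on the block. Its component on $(p_1,p_2)$ is $100\omega x_4(1,1)$, and its other components lie on the controls. The shifts of (C1) and (C7) also make the scheduled changes. This verifies the schedule and preserves the stated form of $G$.

**Case 2. Times in a window.** Keep the scheduled controls of level $\ell$, and put $p=(0,-\beta s,0)$. By (12) and (13),

$$\varphi_1<-1,\qquad x_2=t-\beta s-\delta_1>0,\qquad x_3=1.$$

For the other variables take a KKT pair of $P_{\ell+1}$ at parameter $s$, with the solution given by the induction hypothesis. Its block entries lie in $(0,\varepsilon_\ell/100]$, so (9) and (C4)–(C7) of level $\ell$ are slack. By (W2), stationarity in $p_1$ holds with $x_1\ge1/2$. Stationarity in $b$ and $e$ follows from (W1).

Let $\pi$ be the derivative of the Lagrangian of $P_{\ell+1}$ with respect to its parameter. As the multipliers vary, $\pi$ ranges over the subgradients of the optimal value, which is convex in $s$. By (W2), $|\pi|\le\omega\beta/2$. The only remaining optimality condition is

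$$t-\delta_1=5+\big(\tfrac19+\beta\big)s+\frac{\pi}{\omega\beta},\tag{15}$$

where $\le$ is allowed at $s=0$ and $\ge$ is allowed at $s=9$.

A shift in $P_{\ell+1}$ does not change the multipliers of (8), so it does not change $\pi$. Nor does it change $G$ on level $\ell$. Along the run of $P_{\ell+1}$, the right side of (15) is therefore a strictly increasing set-valued function of $s$ without gaps. It follows that $s$ is a continuous nondecreasing function of $t$. It goes from $0$ to $9$ as $t-\delta_1$ goes from $4$ to $7$.

The positive multipliers and strict convexity in $s$ show that all solutions agree on level $\ell$. Every KKT pair of $P_\ell$ thus restricts to one of $P_{\ell+1}$. The (C1) group of level $\ell$ has phase $\varepsilon-\beta s>0$, and (C7) is slack. Hence the critical times in the window are exactly those inherited from $P_{\ell+1}$.

At such a time $0<s<9$, and $\pi$ is locally affine and nondecreasing in $s$. So $ds/d\tau>0$, and the derivative of the phase keeps its sign. The active gradients remain independent by the triangular structure, and their multipliers are positive.

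A direction in their null space fixes $b$, $e$, $p_1$ and $p_3$ of level $\ell$. If the Hessian form vanishes on it, it also fixes $s$, and hence $p_2$. It is then zero by nondegeneracy in $P_{\ell+1}$. The pair is thus nondegenerate, and the window reproduces one run of $P_{\ell+1}$.

There are $J$ windows per run, so $P_{\ell+1}$ is run at most $J^\ell$ times, as the induction hypothesis permits. For $\ell<L$, the windows of one run contain at least $J\cdot J^{L-\ell}$ shifts. For $\ell=L$, the schedule itself contains more than $J$ shifts. After the reset at $\tau=9/2$, the vector $G$ is supported on the controls. $\square$

**Theorem 4.1.** *Let $m\ge800$, $n\ge2m$ and $d=\lfloor m/400\rfloor$. There is a strictly feasible real system (1) with $\operatorname{rank}A=m$ on which Pınar's algorithm, started at the origin and run in exact arithmetic, performs at least*

$$(n/m)^{d(d-2)}$$

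*iterations. The generalized Hessian is singular at every iterate.*

**Proof.** Take $L=d$ and $K=\lceil n/m\rceil$. Turn the parameter of $P_1$ into a variable $s_0\in[0,9]$ with cost $\frac12(s_0+1-\tau)^2$, and let $0\le\tau\le11$. The argument of Case 2 applies, with (15) replaced by $\tau-1=s_0+\pi$, where $|\pi|\le1/2$. The run is therefore regular, and its number of shifts is at least

$$J^L\ge(K^d/4)^d\ge(n/m)^{d(d-2)}.$$

The constraints no longer depend on $\tau$, and the box makes the feasible set bounded. For a strictly feasible point, take every $s$ equal to $1$, including $s_0$, and take $b_\nu=-9$ and $e_\nu=1/2$. Let $u_i=v_i$ be small, positive and increasing in $i$, and set $p_1=p_2=p_3=v/10$ in every level. Thus Lemma 2.1 applies.

Each level has $12$ variables and $31$ constraints, apart from the box. So

$$q=14d+3,\qquad N=d(K+1)+31d+2+2q.$$

Lemma 2.1 gives a system with $14d+5$ unknowns and $5dK+328d+47$ inequalities. Add further unknowns, each starting at $0$ and subject only to the upper bound $1$, until there are $m$. The number of inequalities becomes

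$$m+5dK+314d+42\le(0.5+0.02+0.4+0.03)\,n<n.$$

Repeat the inequality $w'\le1$ until there are $n$. None of these additions affects the iteration. Finally, translate the starting point to the origin. $\square$

**Corollary 4.1.** *For $n=2m$ and large $m$, there are strictly feasible systems on which the algorithm, in exact arithmetic, uses one and the same active set in $2^{\Omega(n^2)}$ iterations. In particular, no polynomial in the number of active sets bounds its number of iterations.*

**Proof.** Theorem 4.1 gives $2^{d(d-2)}$ iterations with $d=\lfloor n/800\rfloor$, and there are at most $2^n$ active sets. $\square$

For fixed large $m$, the theorem gives growth in $n$ of degree at least $d(d-2)=\Omega(m^2)$, whereas there are only $O(n^m)$ active sets. We have not optimized the constants, and we do not prove a matching upper bound.

## References

Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M., 2018. Log-barrier interior point methods are not strongly polynomial. SIAM Journal on Applied Algebra and Geometry 2, 140–178.

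Bach, E., Disser, Y., Huiberts, S., Mosis, N., 2025. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648.

Ben-Tal, A., Nemirovski, A., 2001. On polyhedral approximations of the second-order cone. Mathematics of Operations Research 26, 193–205.

Bramley, R., Winnicka, B., 1996. Solving linear inequalities in a least squares sense. SIAM Journal on Scientific Computing 17, 275–286.

De Loera, J.A., Haddock, J., Rademacher, L., 2020. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. SIAM Journal on Computing 49, 138–169.

Disser, Y., Mosis, N., 2026. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680.

Gärtner, B., Jaggi, M., Maria, C., 2012. An exponential lower bound on the complexity of regularization paths. Journal of Computational Geometry 3, 168–195.

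Han, S.-P., 1980. Least-squares solution of linear inequalities. Technical report TR-2141. Mathematics Research Center, University of Wisconsin-Madison.

Kaibel, V., Pashkovich, K., 2011. Constructing extended formulations from reflection relations. In: Integer Programming and Combinatorial Optimization. Springer. arXiv:1011.3597.

Katzenelson, J., 1965. An algorithm for solving nonlinear resistor networks. Bell System Technical Journal 44, 1605–1620.

Klee, V., Minty, G.J., 1972. How good is the simplex algorithm? In: Inequalities III. Academic Press, New York, 159–175.

Madsen, K., Nielsen, H.B., 1990. Finite algorithms for robust linear regression. BIT 30, 682–699.

Mairal, J., Yu, B., 2012. Complexity analysis of the Lasso regularization path. In: Proceedings of the 29th International Conference on Machine Learning.

Murty, K.G., 1980. Computational complexity of parametric linear programming. Mathematical Programming 19, 213–219.

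Pınar, M.Ç., 1998. Newton's method for linear inequality systems. European Journal of Operational Research 107, 710–719.
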